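# A Short Proof for Sparse Precision Matrix Estimation with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the element-wise error bound of Kolar & Xing (2012) for the graphical lasso with missing values. A single minimization over a compact convex set yields existence, support and error together, without a fixed point theorem or a series expansion. The tuning parameter, error bound and probability are the original ones. The sample size condition needs a correction when the irrepresentability parameter $\alpha$ is small. We show by a counterexample that the printed theorem is false there, and that the order $\alpha^{-4}$ in our condition is necessary.

## 1. Introduction

The zeros of a precision matrix describe the graph of a Gaussian graphical model, and the graphical lasso (Yuan & Lin, 2007) is a standard way to find them. For incomplete data, Kolar & Xing (2012) estimate each covariance from the rows in which both variables are observed and pass the result to the graphical lasso. Their main result, Theorem 2, bounds the largest entry of the error. It combines a tail bound, stated without proof, with Theorem 1 of Ravikumar et al. (2008). That theorem in turn rests on an existence lemma, a restricted program, a matrix series, Brouwer's theorem and a check of strict dual feasibility.

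In this work, we replace the whole chain by two short lemmas. They use only Chernoff's method and the first order condition for a convex minimum.

The statement we prove differs from the printed one in two places.

- The Hessian $\Gamma$ must be $\Sigma\otimes\Sigma$. The printed $\Omega\otimes\Omega$ is a misprint.
- A factor $K_\Sigma^2K_\Gamma\ge1$ in the sample size constant is replaced by $1/\alpha$.

When $\alpha K_\Sigma^2K_\Gamma\ge1$, our theorem contains the original with all its constants. Otherwise it asks for more samples. The printed condition cannot be kept in general, as Section 5 shows. That section is not needed for the proof of the theorem.

## 2. Problem setup and the graphical lasso

Let $x_1,\dots,x_n$ be independent copies of $X\in\mathbb R^p$, $p\ge2$, with mean $\mu$, covariance $\Sigma=[\sigma_{ab}]\succ0$ and precision matrix $\Omega=\Sigma^{-1}=[\omega_{ab}]$. We observe $x_{ia}$ when $r_{ia}=1$, where the $r_{ia}$ are i.i.d. $\mathrm{Bern}(\gamma)$ and independent of the data.

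For a matrix $A$, let $\|A\|$ be its largest absolute entry and $|||A|||$ its largest absolute row sum, so that $\|AB\|\le|||A|||\,\|B\|$. Write $\langle A,B\rangle=\operatorname{tr}A'B$.

Given a symmetric input $\hat\Sigma$, the graphical lasso is
$$\hat\Omega=\arg\min_{\Theta\succ0}F(\Theta),\qquad F(\Theta)=\langle\hat\Sigma,\Theta\rangle-\log\det\Theta+\lambda\sum_{a\ne b}|\Theta_{ab}|.\tag{1}$$
The function $F$ is strictly convex, so there is at most one solution. Its subgradients at $\Theta$ are the matrices $G=\hat\Sigma-\Theta^{-1}+\lambda Z$. Here $Z$ is symmetric with zero diagonal, $\|Z\|\le1$, and $Z_{ab}=\operatorname{sign}\Theta_{ab}$ at nonzero off-diagonal entries of $\Theta$.

We use the first order condition in two forms (Rockafellar, 1970, Theorems 23.8 and 27.4). First, $\Theta$ solves (1) if and only if some subgradient vanishes. Second, if $\Theta$ minimizes $F$ over a convex set $\mathcal C$ of positive definite matrices, then some subgradient $G$ satisfies $\langle G,\Theta-\tilde\Theta\rangle\le0$ for all $\tilde\Theta\in\mathcal C$.

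## 3. Plug-in estimator and related analyses

Kolar & Xing (2012) take $\hat\Sigma=[\hat\sigma_{ab}]$ with
$$\hat\sigma_{ab}=\frac{\sum_ir_{ia}r_{ib}(x_{ia}-\hat\mu_a)(x_{ib}-\hat\mu_b)}{\sum_ir_{ia}r_{ib}},\qquad\hat\mu_a=\frac{\sum_ir_{ia}x_{ia}}{\sum_ir_{ia}}.\tag{2}$$
This matrix can be indefinite, in which case (1) may have no solution. Existence is therefore part of what we prove. A zero denominator in (2) counts as a failure in all probability statements.

### 3.1. Related analyses

Solving on the true support and then checking the other entries is the primal-dual witness method of Wainwright (2009) and Ravikumar et al. (2008). We keep this idea, and the Newton-type step of the latter paper.

The closest work is Graczyk et al. (2025), who refine that method and extend it to atomic norms. They point out that the remainder estimate of Ravikumar et al. misses its target by a factor $1+8/\alpha$, and they obtain a guarantee for input errors of order $\alpha^2$. Their tuning involves the same quantities $\alpha/4$ and $1-\alpha/2$ as our Lemma 3. As we recall, they also measure an error $\Delta$ through $\Sigma\Delta\Sigma$; we have checked only excerpts of their paper. We do not claim the discovery of the gap, the corrected order, or this choice of norm.

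Our simplification is to minimize directly over the set in which the solution is expected to lie, and to test the first order condition at one point. The link between variational inequalities and fixed points is classical (Browder, 1967). Here compactness alone solves the inequality. We have not seen this argument used for the graphical lasso, nor an earlier proof that the error bound itself fails under the printed condition.

Li et al. (2014) give a general analysis in the Euclidean norm, with a sample size governed by the total number of nonzero entries instead of the degree. Park et al. (2020) prove tail bounds for relatives of (2) under dependent missingness.

## 4. Theoretical results

Assume that the standardized coordinates are sub-Gaussian:
$$\mathbb E\exp\big(t(X_a-\mu_a)/\sqrt{\sigma_{aa}}\big)\le\exp(\sigma^2t^2)\quad\text{for all }t\in\mathbb R\text{ and all }a.$$
As in Kolar & Xing (2012), put
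$$f(n,\gamma,\delta)=\frac{\log(8/\delta)}{n\gamma^2-\sqrt{2n\gamma^2\log(2/\delta)}},\qquad C_\sigma=16\sqrt2\,(1+4\sigma^2)\max_a\sigma_{aa}.$$
We first prove their tail bound, including the effect of the estimated means. The tools are standard.

**Lemma 1.** *Let $\delta\in(0,1)$ and suppose $f=f(n,\gamma,\delta)\in(0,1/2]$. For any $a,b$, equal or not, $|\hat\sigma_{ab}-\sigma_{ab}|\le C_\sigma\sqrt f$ with probability at least $1-\delta$.*

*Proof.* Since (2) is translation invariant, take $\mu=0$. Let $v=\sigma^2\max_a\sigma_{aa}$.

The number $m$ of rows in which both $a$ and $b$ are observed is binomial with mean at least $n\gamma^2$. Hence $\mathbb Ee^{-tm}\le\exp(n\gamma^2(t^2/2-t))$ for $t\ge0$. Chernoff's bound gives $mf\ge\log(8/\delta)$ except with probability $\delta/2$. Condition on such a pattern of missing values. With bars denoting averages over these $m$ rows,
$$\hat\sigma_{ab}=\overline{x_ax_b}-\hat\mu_a\bar x_b-\hat\mu_b\bar x_a+\hat\mu_a\hat\mu_b.$$
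Each of $\hat\mu_a,\hat\mu_b,\bar x_a,\bar x_b$ averages at least $m$ independent terms. Each therefore exceeds $\sqrt{8vf}$ in absolute value with probability at most $2e^{-2mf}\le\delta/32$.

For an independent $g\sim N(0,1)$,
$$\mathbb Ee^{X_a^2/(8v)}=\mathbb Ee^{gX_a/(2\sqrt v)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
By Cauchy–Schwarz, $Y=X_aX_b/(8v)$ has $\mathbb Ee^{|Y|}\le\sqrt2$. So for $|t|\le1$,
$$\mathbb Ee^{tY}\le1+t\,\mathbb EY+t^2\,\mathbb E(e^{|Y|}-1)\le\exp(t\,\mathbb EY+t^2/2).$$
Chernoff's bound with $t=\pm\sqrt{2f}$ gives $|\overline{x_ax_b}-\sigma_{ab}|\le8v\sqrt{2f}$ except with probability $2e^{-mf}\le\delta/4$.

The failure probabilities sum to less than $\delta$. Outside these events the error is at most $8v\sqrt{2f}+24vf\le20\sqrt2\,v\sqrt f\le C_\sigma\sqrt f$. ∎

Let $S=\{(a,b):\omega_{ab}\neq0\}$, and let $d$ be the largest number of nonzero entries in a row of $\Omega$. Let $\Gamma=\Sigma\otimes\Sigma$, the matrix of the map $\Delta\mapsto\Sigma\Delta\Sigma$. The irrepresentable condition is
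$$|||\Gamma_{S^cS}(\Gamma_{SS})^{-1}|||\le1-\alpha,\qquad\alpha\in(0,1].\tag{3}$$
Set $K_\Sigma=|||\Sigma|||$ and $K_\Gamma=|||(\Gamma_{SS})^{-1}|||$. Diagonal entries show that $K_\Sigma\ge\sigma_{aa}$ and $K_\Gamma\ge\sigma_{aa}^{-2}$. Hence $K_\Sigma^2K_\Gamma\ge1$ and $C_\sigma K_\Sigma K_\Gamma\ge1$.

**Theorem 2.** *Assume (3). Let $\tau>2$, $f=f(n,\gamma,p^{-\tau})$ and $\lambda=8\alpha^{-1}C_\sigma\sqrt f$. Suppose that*
$$n>\frac{2\big(C_*^2(1+8\alpha^{-1})^2d^2+C_*(1+8\alpha^{-1})d\big)\log(8p^\tau)}{\gamma^2},\qquad C_*=\frac{6C_\sigma K_\Sigma K_\Gamma}{\alpha}.\tag{4}$$
*Then, with probability at least $1-p^{2-\tau}$, problem (1) has a unique solution, this solution vanishes outside $S$, and*
$$\max_{a,b}|\hat\omega_{ab}-\omega_{ab}|\le2K_\Gamma\lambda<2(1+8\alpha^{-1})K_\Gamma C_\sigma\sqrt f.$$

The printed theorem has
$$C_1=6C_\sigma\max\{K_\Sigma K_\Gamma,K_\Sigma^3K_\Gamma^2\}=\alpha K_\Sigma^2K_\Gamma\,C_*$$
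in place of $C_*$. It therefore follows from Theorem 2 whenever $\alpha K_\Sigma^2K_\Gamma\ge1$. Restoring the factor lost in the original argument turns $C_1$ into $(1+8/\alpha)C_1>C_*$, and that version follows for every $\alpha$.

The definition of $\Gamma$ is forced by scaling. Replacing $X$ by $cX$ multiplies the error by $c^{-2}$. With $\Gamma=\Omega\otimes\Omega$, it would multiply the bound by $c^6$, while weakening the sample size condition for $c<1$.

The following deterministic lemma is the core of the proof.

**Lemma 3.** *Assume (3), $\|\hat\Sigma-\Sigma\|\le\alpha\lambda/8$ and $0<\lambda\le\alpha/(8dK_\Sigma K_\Gamma)$. Then (1) has a unique solution, it vanishes outside $S$, and $\|\hat\Omega-\Omega\|\le2K_\Gamma\lambda$.*

*Proof.* Define $\rho\le2\lambda$ by $\rho=\lambda+\alpha\rho/2$, and consider the compact convex set
$$\mathcal B=\{\Delta=\Delta':\ \Delta_{S^c}=0,\ \|(\Sigma\Delta\Sigma)_S\|\le\rho\}.$$
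By (3) and the definition of $K_\Gamma$, every $\Delta\in\mathcal B$ satisfies
$$\|(\Sigma\Delta\Sigma)_{S^c}\|\le(1-\alpha)\rho,\qquad\|\Delta\|\le K_\Gamma\rho,\qquad|||\Sigma\Delta|||\le dK_\Sigma K_\Gamma\rho\le\alpha/4.\tag{5}$$
The eigenvalues of $\Sigma\Delta$ thus lie in $(-1,1)$, so $\Omega+\Delta\succ0$.

The matrix $R=(\Omega+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma$ satisfies $R=\Sigma\Delta(\Sigma\Delta\Sigma-R)$, as one sees by multiplying its definition on the left by $I+\Sigma\Delta$. Hence $\|R\|\le\frac\alpha4(\rho+\|R\|)$, which gives $\|R\|\le\alpha\rho/3$. With $Q=\hat\Sigma-\Sigma-R$, we obtain
$$\hat\Sigma-(\Omega+\Delta)^{-1}=\Sigma\Delta\Sigma+Q,\qquad\|Q\|\le\alpha\rho/2.\tag{6}$$

Now let $\Delta$ minimize $F(\Omega+\Delta)$ over $\mathcal B$. Let $G=\Sigma\Delta\Sigma+Q+\lambda Z$ be the subgradient given by the first order condition. Since $\Gamma_{SS}$ is invertible, exactly one $\tilde\Delta$ supported on $S$ satisfies
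$$(\Sigma\tilde\Delta\Sigma)_S=-(Q+\lambda Z)_S.$$
It is symmetric by uniqueness, and it lies in $\mathcal B$ because $\alpha\rho/2+\lambda=\rho$. On $S$ we have $G=\Sigma(\Delta-\tilde\Delta)\Sigma$. Therefore
$$0\ge\langle G,\Delta-\tilde\Delta\rangle=\|\Sigma^{1/2}(\Delta-\tilde\Delta)\Sigma^{1/2}\|_F^2,$$
so $\Delta=\tilde\Delta$ and $G_S=0$.

Outside $S$, (5) and (6) bound the entries of $\Sigma\Delta\Sigma+Q$ by $(1-\alpha)\rho+\alpha\rho/2=\lambda$. Since $\Omega+\Delta$ vanishes there, we may choose $Z_{S^c}$ anew to make $G_{S^c}=0$. Thus $\Omega+\Delta$ solves (1), and (5) gives the error bound. ∎

*Proof of Theorem 2.* Let $B=C_*(1+8/\alpha)d$, so that $B\ge48dC_\sigma K_\Sigma K_\Gamma/\alpha^2\ge48$. By (4), $y=n\gamma^2/\log(8p^\tau)$ exceeds $2B^2+2B$. Hence
$$1/f\ge y-\sqrt{2y}\ge2B^2-1\ge(4B/3)^2.$$
It follows that $0<f\le1/2$ and $\lambda\le6C_\sigma/(\alpha B)\le\alpha/(8dK_\Sigma K_\Gamma)$. Lemma 1 and a union bound give $\|\hat\Sigma-\Sigma\|\le C_\sigma\sqrt f=\alpha\lambda/8$ with probability at least $1-p^{2-\tau}$. Apply Lemma 3. ∎

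The two corollaries of the original theorem follow as well.

**Corollary 4.** *Let $\varepsilon=2(1+8\alpha^{-1})K_\Gamma C_\sigma\sqrt f$. On the event of Theorem 2, the error $\hat\Omega-\Omega$ has Frobenius norm at most $\varepsilon\sqrt{|S|}$ and spectral norm at most $\varepsilon\min\{\sqrt{|S|},d\}$. If $|\omega_{ab}|\ge\varepsilon$ on $S$, then $\hat\Omega$ has support $S$.*

*Proof.* The error is symmetric, is supported on $S$, and has entries smaller than $\varepsilon$ in absolute value. Its spectral norm is bounded both by its Frobenius norm and by its largest absolute row sum. ∎

## 5. Sharpness analysis

We now show that the correction to the sample size is needed.

**Proposition 5.** *There are absolute constants $K\ge1$ and $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$, there are a covariance $\Sigma$ satisfying (3), with $K_\Sigma,K_\Gamma\le K$, and a number $0<\lambda\le4\alpha/d$, such that for all $\hat\Sigma$ near $\Sigma$, problem (1) has no solution with $\|\hat\Omega-\Omega\|\le3K_\Gamma\lambda$.*

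### 5.1. Verifying the scaling in $\alpha$

Take Gaussian data with this covariance and any $\gamma\in(0,1]$. For each large $n$, choose $\tau\ge3$ so that $8\alpha^{-1}C_\sigma\sqrt f=\lambda$. This is possible because $f(n,\gamma,p^{-3})\to0$, while $f$ increases continuously to infinity as $\tau$ grows and its denominator approaches zero. Then
$$\frac{n\gamma^2}{\log(8p^\tau)}\ge\frac1f=\frac{64C_\sigma^2}{\alpha^2\lambda^2}\ge\frac{4C_\sigma^2d^2}{\alpha^4}.$$
The printed threshold for the left side is at most $4(54K^5C_\sigma d/\alpha)^2$. So all the printed hypotheses, including $f\le1/2$, hold once $\alpha<1/(54K^5)$.

The printed conclusion is an error of at most $2(1+\alpha/8)K_\Gamma\lambda$ with probability at least $1-1/p$. But $\hat\Sigma\to\Sigma$ in probability, so by Proposition 5 this event has probability tending to zero. The printed theorem is therefore false. Moreover, in a condition valid for all $\tau>2$, the order $\alpha^{-4}$ in (4) cannot be lowered, even for bounded $K_\Sigma$ and $K_\Gamma$.

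The rest of this section proves Proposition 5. A second order effect of the penalty creates small false edges, a sequence of layers doubles them repeatedly, and a hub adds them up in a single entry.

### 5.2. The model

Fix $w\ge16$, $\alpha\le1/21$ and an integer $L\ge1$, to be chosen in this order, and let $k\to\infty$. Constants in $O(\cdot)$ are absolute, and these bounds hold once $k$ is large in terms of $w,\alpha,L$. The variables are:

- a pool $P$ of size $D=k^{L+1}$, and a hub $h$;
- a block $J_0$ made of groups $T_\ell,U_\ell$ for $0\le\ell\le L$, each of size $k^{L-\ell}$;
- blocks $J_t=\{b_t,q_t\}$ for $1\le t\le k$.

Write $Y$ for the complement of $P$, so that $|Y|=o(D)$. Set $\lambda=2\alpha/D$.

Define a matrix $N$ on $J_0$ as follows. For a vector $x$, let $y_0=0$ and $y_\ell=w\,\bar x(U_{\ell-1})-2\,\bar x(T_{\ell-1})$, where bars denote group averages. Let $Nx$ equal $y_\ell$ on $T_\ell$ and $2y_\ell/w$ on $U_\ell$. Then $N^2=0$, $|||N|||=w+2$ and $|||N'|||=(w+2)/k$. Put
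$$\Psi_0=(I+N)(I+N)',\qquad\Psi_t=\Phi=\begin{pmatrix}1&1/5\\1/5&1/20\end{pmatrix}=\begin{pmatrix}5&-20\\-20&100\end{pmatrix}^{-1}\quad(t\ge1).$$
In the norm $|||\cdot|||$, we have $\Psi_0^{\pm1}=I\pm N+o(1)$.

Take independent $X_P\sim N(0,I+\mathbf 1\mathbf 1'/D)$, $X_h\sim N(0,1)$ and $\xi_{J_t}\sim N(0,\Psi_t)$ for $0\le t\le k$. Let $\bar X_P$ be the pool average. For $u$ in a block, set
$$X_u=\xi_u+\beta_u\bar X_P+\frac{w^2}{k}X_h\,1\{u\in\{b_1,\dots,b_k\}\}.$$
Here $\beta_u=1/2$ on each $T_\ell$, $\beta_u=1/8$ on each $U_\ell$, $\beta_{q_t}=1/9$ and $\beta_{b_t}=(1-2\alpha)/3-2w^2/k$. Also put $\beta_h=0$. Summing covariances gives $K_\Sigma=O(w^2)$.

For now, let $S$ consist of all pairs except those joining two different blocks, and compute $d$, $K_\Gamma$ and (3) with this set. It contains the support of $\Omega$, and we make the two equal at the end. Since $d=p\le2D$, we have $\lambda\le4\alpha/d$.

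**Irrepresentability.** Write $\xi_u=a_u'X$, and let $A_t$ have columns $a_u$, $u\in J_t$. By independence,
$$\Omega=\Omega_*+\sum_{t=0}^k\Omega_t,\qquad\Omega_t=A_t\Psi_t^{-1}A_t',$$
where $\Omega_*$ is $(I-\mathbf 1\mathbf 1'/(2D))\oplus1$ on $P\cup\{h\}$ and zero elsewhere. For any $E$ supported on $S$, define
$$\Delta=\Omega E\Omega-\sum_{s\ne t}\Omega_sE\Omega_t=\Omega E\Omega_*+\Omega_*E\Omega-\Omega_*E\Omega_*+\sum_t\Omega_tE\Omega_t.\tag{7}$$
This is the linearization of the usual formula for decomposable models (Lauritzen, 1996).

The second form shows that $\Delta$ is supported on $S$. Row $u$ of $\Sigma\Omega_t$ is $a_u'$ if $u\in J_t$ and zero otherwise. So the first form shows that $\Sigma\Delta\Sigma$ equals $E$ on $S$ and equals $-a_u'Ea_v$ at $(u,v)\notin S$. Hence $\Delta_S=(\Gamma_{SS})^{-1}E_S$. Since $E_{uv}=0$, the left side of (3) is at most
$$\max_{(u,v)\notin S}\|a_u\|_1\|a_v\|_1-1=\frac32\Big(\frac{4-2\alpha}3-\frac{w^2}k\Big)-1<1-\alpha.$$

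**The size of $K_\Gamma$.** We have $|||\Omega_*|||=O(1)$, $|||\Omega_0|||=O(w)$ and $|||\Omega_t|||=O(1)$ for $t\ge1$. The row sums of $\sum_{t\ge1}|\Omega_t|$, with absolute values taken entrywise, are $O(w^2)$. The second form of (7) now gives $K_\Gamma=O(w^2)$.

### 5.3. Failure of the error bound

Suppose that for infinitely many $k$, problem (1) with input $\Sigma$ has a solution $\Theta=\Omega+\lambda H$ with $\|H\|\le3K_\Gamma$. Then $\Theta^{-1}=\Sigma+\lambda Z$. By uniqueness, $H$ and $Z$ are invariant under permutations within $P$, within each group, and of the blocks $J_1,\dots,J_k$. Write $b=b_1$, $q=q_1$, and $s_u=Z_{uj}$ for $u\in Y$, $j\in P$.

**Signs.** For $u\in J_t$ and $j\in P$, we have $D\omega_{uj}=-(\Psi_t^{-1}\beta_{J_t})_u$. This quantity is at least $5/9$ at $b$. It tends to $-1/2$ on $T_0$, and to $w/8-3/2\ge1/2$ on $T_\ell$ for $\ell\ge1$. For distinct $i,j\in P$, $D\omega_{ij}\to-1/2$.

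Take $\alpha$ small enough, in terms of $w$, that $D\|\Theta-\Omega\|\le6\alpha K_\Gamma\le1/4$. Then these signs persist in $\Theta$. Thus $s_u=1$ at $b$ and on $T_1,\dots,T_L$, $s_u=-1$ on $T_0$, and $Z_{PP}=I-\mathbf 1\mathbf 1'$.

**Eliminating the pool.** Let $\Psi=(\Omega_{YY})^{-1}=\operatorname{Cov}(X_Y\mid X_P)$. We have
$$\Sigma_{YY}=\Psi+\tfrac2D\beta\beta',\qquad(\Theta^{-1})_{YP}=\tfrac2D(\beta+\alpha s)\mathbf 1',\qquad(\Theta^{-1})_{PP}\mathbf 1=(2-2\alpha+\lambda)\mathbf 1.$$
The Schur complement formula gives $(\Theta_{YY})^{-1}=\Psi+\lambda(Z_{YY}-V)$, where
$$V_{uv}=\frac{\beta_us_v+\beta_vs_u+\beta_u\beta_v+\alpha s_us_v}{1-\alpha}+o(1).$$
Let $\theta=\alpha/(1-\alpha)$. For $u\in T_\ell$ with $\ell\ge1$, we get $V_{ub}\to1+\theta$. For every other pair with $u\in J_0$ and $v\in\{b,q,h\}$, the first three terms of the numerator sum to at most $2/3$ in absolute value. For these pairs $|V_{uv}|\le3/4+o(1)$.

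From $\Theta_{YY}=\Psi^{-1}+\lambda H_{YY}$ we get $\Psi H_{YY}(\Theta_{YY})^{-1}=V-Z_{YY}$. Both $|||\Psi|||$ and $\|H\|$ are bounded, and $\lambda|Y|\to0$. Hence, entrywise,
$$\Psi H_{YY}\Psi=V-Z_{YY}+o(1).\tag{8}$$

**The hub.** The $(J_0,h)$ block of the left side of (8) is $\Psi_0(H_{J_0h}+w^2H_{J_0b})$. So $H_{uh}+w^2H_{ub}=O(w)$ for $u\in J_0$. As $|H_{uh}|\le3K_\Gamma=O(w^2)$, there is an absolute constant $M\ge1$ with
$$|H_{ub}|\le M\qquad(u\in J_0).\tag{9}$$
We choose $w=16M$. This fixes $K$ and $\alpha_0$.

**Doubling.** In the $(J_0,J_1)$ block of (8), the terms involving the hub carry a factor $w^2/k$ and vanish in the limit. What remains is
$$(I+N)H_{J_0J_1}\Phi=V_{J_0J_1}-Z_{J_0J_1}+o(1).$$
The rows of $H_{J_0J_1}$, $V_{J_0J_1}$ and $Z_{J_0J_1}$ are bounded and constant on each group. Pass to a subsequence along which they converge. Let $\eta_\ell,\zeta_\ell\in\mathbb R^2$ be the limiting rows of $H_{J_0J_1}$ on $T_\ell,U_\ell$, and let $V(T_\ell),V(U_\ell)$ be those of $V_{J_0J_1}$. Since $\Theta_{J_0J_1}=\lambda H_{J_0J_1}$,
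$$V(T_\ell)-(\eta_\ell+y_\ell)\Phi\in\partial\|\eta_\ell\|_1,\qquad V(U_\ell)-(\zeta_\ell+2y_\ell/w)\Phi\in\partial\|\zeta_\ell\|_1,\tag{10}$$
where $y_0=0$ and $y_\ell=w\zeta_{\ell-1}-2\eta_{\ell-1}$. Given $y_\ell$, each inclusion is the optimality condition of a strictly convex function, so it has only one solution.

We claim that $\eta_\ell=((2^\ell-1)\theta,0)$ and $\zeta_\ell=0$. For $\ell=0$ this holds because the entries of $V(T_0)$ and $V(U_0)$ lie in $[-3/4,3/4]$. Assume the claim for $\ell-1$, and substitute the claimed values for $\ell$ in (10).

- The first left side is $V(T_\ell)-\theta(1,1/5)$. Its first entry is $1$ and its second lies in $[-1,1]$.
- By (9), the second left side has entries of absolute value at most $3/4+4M/w=1$.

Both inclusions hold, which proves the claim. Choosing $L$ with $(2^L-1)\theta>M$ contradicts (9). So for all large $k$, no such $\Theta$ exists. Fix one such $k$.

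**Perturbation.** The same conclusion holds for all pairs of precision matrix and input near $(\Omega,\Sigma)$, with $S$ held fixed. Otherwise there would be a bounded sequence of solutions $\Theta_j$ with $\Theta_j(\hat\Sigma_j+\lambda Z_j)=I$ and $\hat\Sigma_j\to\Sigma$. A limit point would be positive definite and would be a solution of the kind just excluded.

Finally, replace the zeros of $\Omega$ inside $S$, symmetrically, by sufficiently small nonzero numbers. The support becomes exactly $S$. The strict form of (3) and the bounds on $K_\Sigma$ and $K_\Gamma$ persist by continuity. This proves Proposition 5. ∎

## 6. Discussion and extensions

The error bound for the plug-in estimator follows from one tail estimate and one constrained minimization. Lemma 3 assumes nothing about the input beyond symmetry and entrywise accuracy. It therefore applies equally to complete data, to reweighted covariance estimators, and to any missingness mechanism for which such accuracy is available.

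Two questions remain. Proposition 5 settles the order in $\alpha$, but not the best joint dependence on $K_\Sigma$ and $K_\Gamma$. Also, its graph has very large degree, and we do not know whether order $\alpha^{-2}$ suffices for the error bound on graphs of bounded degree.
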